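# Nested Generalized Disjunctive Programming: A Direct Proof of Relaxation Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Disjunctive Program with nested disjunctions can be reformulated as it stands, or first converted to a single-level model by adding slack disjuncts. Perez and Grossmann (2023) showed that the Hull relaxation of the nested model is contained in that of the single-level model. Their proof treats two levels by eliminating the slack variables and comparing the resulting inequalities. We give a shorter proof that covers any number of levels. Each nested disjunction takes as its slack that of the enclosing disjunction plus the variables of its parent's alternatives, and a single identity verifies feasibility. We also prove the companion Big-M theorem at arbitrary depth.

**Keywords:** Generalized disjunctive programming, Nested disjunctions, Hull reformulation.

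## 1. Introduction

Many design and planning problems contain discrete choices that arise only after other choices have been made. Generalized Disjunctive Programming (GDP), developed by Raman and Grossmann (1994) from disjunctive programming (Balas, 1985), can express such a hierarchy by placing disjunctions inside disjuncts. Vecchietti and Grossmann (2000) handle these models by moving the inner disjunctions to the top level, whereas van den Heever and Grossmann (1999) keep the nesting and reformulate from the inside out.

Perez and Grossmann (2023) show that keeping the nesting gives a continuous relaxation that is at least as tight. Their Theorem 1 concerns the Hull reformulation, and their Theorem 2 concerns the Big-M reformulation with tight constants. The proof of Theorem 1 in their arXiv text is the only one known to us. It has four steps:

1. Restrict attention to two levels. This is declared to be without loss of generality.
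2. Remove the slack variables by Fourier–Motzkin elimination.
3. Sum the bounds of the other upper-level disjuncts to show that the projected inequalities relax the nested disaggregation equation.
4. Check separately that the additional cardinality rule is redundant.

The present work keeps the summation from the third step, which is their idea, and uses it to *construct* the slack variables. The other three steps are then unnecessary. No projection is computed, the cardinality rule is one coordinate of a vector equation, and the construction is the same at every level.

Treating a disaggregated variable and its indicator as one vector in a cone is the usual homogenization behind the Hull reformulation (Balas, 1985; Grossmann & Lee, 2003). Marcucci et al. (2021) use such vectors as flows in graphs of convex sets. Deriving bounds from the remaining terms of an assignment equation is also familiar from compact linearization (Liberti, 2007; Mallach, 2018). Our proofs do not rely on any result from these works.

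Section 2 recalls the GDP notation. Section 3 defines the two models and proves both theorems. Section 4 gives two examples, and Section 5 concludes.

## 2. Background: Generalized Disjunctive Programming (GDP)

A GDP minimizes $f(x)$ over $x\in\mathbb R^n$, subject to global constraints $r(x)\le0$, finite bounds $x^{LB}\le x\le x^{UB}$, and finitely many disjunctions $i\in I$. Disjunction $i$ has a finite nonempty set $J_i$ of disjuncts. We label the disjuncts so that the sets $J_i$ are disjoint, and write $J$ for their union.

Disjunct $j$ has a Boolean variable $Y_j$, which imposes $g_j(x)\le0$ when it is *True*. The predicate $\Xi(m,\cdot)$ says that exactly $m$ of the listed Booleans are *True*. A Boolean in the first position is read as 0 or 1. Any further logic constraints are denoted by $\Omega(Y)$.

A mixed-integer reformulation replaces $Y_j$ by a binary variable $y_j$, and $\Omega(Y)$ by linear inequalities $Ay\le c$. Its continuous relaxation lets all binary variables range over $[0,1]$. We do not assume that $f$, $r$ or $g_j$ is convex.

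## 3. Formulations for multi-level hierarchies

### 3.1. Hierarchical GDP

Let $p(i)\in J$ be the *parent* of disjunction $i$, that is, the disjunct that immediately contains it. For a top-level disjunction, set $p(i)=0$, where $0\notin J$ is a root label with $Y_0=True$ and $y_0=1$. Moving outward from any disjunction reaches the top level in finitely many steps. A disjunct may contain any number of disjunctions, and different branches may have different depths.

Define recursively

$$
D_i=\bigvee_{j\in J_i}\begin{bmatrix}Y_j\\ g_j(x)\le0\\ D_k\quad\forall k:\ p(k)=j\end{bmatrix}.
$$

The **Multi-Level Nested GDP** is

$$
\begin{aligned}
\min\ & f(x)\\
\text{s.t. }& r(x)\le0,\quad x^{LB}\le x\le x^{UB},\quad\Omega(Y)\\
& D_i &&\forall i:\ p(i)=0\\
& \Xi(Y_{p(i)},\,Y_j\ \forall j\in J_i)&&\forall i\in I.
\end{aligned}\tag{ML-GDP}
$$

### 3.2. Equivalent Single-level GDP

The **Equivalent Single-Level GDP** moves every nested disjunction $i$ to the top level. It adds a slack disjunct with Boolean $W_i$, which is selected when the parent is not:

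$$
\begin{aligned}
\min\ & f(x)\\
\text{s.t. }& r(x)\le0,\quad x^{LB}\le x\le x^{UB},\quad\Omega(Y)\\
& \bigvee_{j\in J_i}\begin{bmatrix}Y_j\\ g_j(x)\le0\end{bmatrix}&&\forall i:\ p(i)=0\\
& \left(\bigvee_{j\in J_i}\begin{bmatrix}Y_j\\ g_j(x)\le0\end{bmatrix}\right)\vee\begin{bmatrix}W_i\\ x^{LB}\le x\le x^{UB}\end{bmatrix}&&\forall i:\ p(i)\ne0\\
& \Xi(1,\{W_i\}\cup\{Y_j:j\in J_i\})&&\forall i:\ p(i)\ne0\\
& \Xi(Y_{p(i)},\,Y_j\ \forall j\in J_i)&&\forall i\in I.
\end{aligned}\tag{ME-GDP}
$$

### 3.3. Tightness of Continuous Relaxations

All four relaxations considered below have the objective $f(x)$ and the constraints

$$
\begin{gathered}
r(x)\le0,\qquad x^{LB}\le x\le x^{UB},\qquad Ay\le c,\qquad 0\le y\le1,\\
\sum_{j\in J_i}y_j=y_{p(i)}\qquad\forall i\in I.
\end{gathered}\tag{1}
$$

The single-level relaxations have additional slack variables. Containment therefore means that every feasible point of the nested relaxation extends, with none of its coordinates changed, to a feasible point of the single-level relaxation. In particular, it implies containment of the projections onto $(x,y)$ and onto $x$.

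**Hull reformulation.** Each disjunct $j$ has a disaggregated copy $u_j$ of $x$. Write

$$
q_j=(u_j,y_j),\qquad q_0=(x,1),\qquad
C=\{(u,\lambda):\ \lambda\ge0,\ \ \lambda x^{LB}\le u\le\lambda x^{UB}\}.
$$

The set $C$ is defined by homogeneous linear inequalities, so it contains $0$ and is closed under addition. Both Hull relaxations include the bounds and perspective constraints

$$
q_j\in C,\qquad y_j\,g_j(u_j/y_j)\le0\qquad\forall j\in J.\tag{2}
$$

Any treatment of the perspective at $y_j=0$ is allowed, including the approximation of Furman et al. (2020), provided that both models use the same one.

The nested relaxation, *rML-GDP-HR*, disaggregates the variables of the parent. It consists of (1), (2) and

$$
\sum_{j\in J_i}q_j=q_{p(i)}\qquad\forall i\in I.\tag{3}
$$

The single-level relaxation, *rME-GDP-HR*, disaggregates $x$ in every disjunction. Let $s_i$ be the pair formed by the disaggregated variable and the indicator of the slack disjunct. Fix $s_i=0$ for top-level disjunctions, which have no slack disjunct. The relaxation consists of (1), (2) and

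$$
s_i\in C,\qquad s_i+\sum_{j\in J_i}q_j=q_0\qquad\forall i\in I.\tag{4}
$$

The last coordinate of the equation in (4) is the cardinality rule with the slack indicator, and it forces that indicator to be at most 1. Perez and Grossmann also list the domain bounds $\min(0,x^{LB})\le u\le\max(0,x^{UB})$. These hold for every $(u,\lambda)\in C$ with $\lambda\le1$, so they are already implied.

***Theorem 1*** (Perez & Grossmann, 2023). *For any number of levels, the Hull relaxation of the nested model is contained in that of the single-level model: rML-GDP-HR $\subseteq$ rME-GDP-HR.*

*Proof.* Given a point satisfying (1)–(3), we construct slacks satisfying (4) from the top level down. For a top-level disjunction, the zero slack works by (3).

Now let $k$ be a disjunction with parent $j\in J_i$, and suppose that (4) already holds for $i$. Set

$$
s_k=s_i+\sum_{l\in J_i\setminus\{j\}}q_l.\tag{5}
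$$

This is a sum of elements of $C$, so $s_k\in C$. By (3) for $k$, then (5), then (4) for $i$,

$$
s_k+\sum_{l\in J_k}q_l\;=\;s_k+q_j\;=\;s_i+\sum_{l\in J_i}q_l\;=\;q_0 .
$$

Thus (4) holds for $k$. *QED*

**Big-M reformulation.** Fix a disjunct $j$ and a scalar component $h$ of $g_j$. Let $j_1,\dots,j_d=j$ be the chain of disjuncts leading from the top level to $j$. The tight constants are

$$
m_t=\max\{h(x):\ r(x)\le0,\ \ x^{LB}\le x\le x^{UB},\ \ g_{j_\tau}(x)\le0\ \ \forall\tau<t\},\qquad t=1,\dots,d.
$$

Like Perez and Grossmann, we take these maxima to exist. The feasible sets shrink as $t$ increases, so $m_1\ge\dots\ge m_d$.

The nested relaxation, *rML-GDP-BM*, consists of (1) and, for every $j$ and $h$,

$$
h(x)\le m_d(1-y_j)+\sum_{t=1}^{d-1}(m_t-m_{t+1})(1-y_{j_t}).\tag{6}
$$

Perez and Grossmann write out the cases $d\le2$. For $d=2$, their constants are $m'=m_2$ and $M'=m_1-m_2$. Inequality (6) applies their rule at every level. At a binary point, its right-hand side is $0$ if $j$ is selected, and $m_t$ if $j_t$ is the first unselected disjunct of the chain.

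The single-level relaxation, *rME-GDP-BM*, consists of (1) and

$$
h(x)\le m_1(1-y_j)\qquad\text{for every } j \text{ and } h,\tag{7}
$$

$$
0\le w_i\le1,\qquad w_i+\sum_{j\in J_i}y_j=1\qquad\forall i:\ p(i)\ne0.\tag{8}
$$

***Theorem 2*** (Perez & Grossmann, 2023). *For any number of levels, and with the tight constants above, rML-GDP-BM $\subseteq$ rME-GDP-BM.*

*Proof.* Take a point satisfying (1) and (6). The choice $w_i=1-y_{p(i)}$ satisfies (8). By (1), no indicator exceeds that of its parent, so $1-y_{j_t}\le1-y_j$ for all $t$. Since $m_t-m_{t+1}\ge0$, inequality (6) gives

$$
h(x)\le\Big(m_d+\sum_{t=1}^{d-1}(m_t-m_{t+1})\Big)(1-y_j)=m_1(1-y_j),
$$

which is (7). *QED*

The two monotonicity facts used here are those of the original two-level proof of Theorem 2. The telescoping sum carries them to arbitrary depth.

## 4. Examples

### 4.1. Slack Construction for Three Levels

Let the top-level disjunction be $\{1,2\}$. Place the disjunction $\{3,4\}$ inside disjunct 1, and $\{5,6\}$ inside disjunct 3. The proof of Theorem 1 then amounts to two substitutions:

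$$
q_0\;=\;q_1+q_2\;=\;(q_3+q_4)+\underbrace{q_2}_{\text{slack of }\{3,4\}}\;=\;(q_5+q_6)+\underbrace{q_2+q_4}_{\text{slack of }\{5,6\}}.
$$

The three expressions for $q_0$ are the three disaggregation equations of the single-level model.

### 4.2. Strict Containment

Both containments can be strict. This can be checked by hand on Example 4.1 of Perez and Grossmann (2023), where $x\in[1,9]\times[1,6]$ and the disjuncts are the following boxes.

| Disjunct | Position | Box |
|---|---|---|
| 1 | top level | $[1,3]\times[4,6]$ |
| 2 | top level | $[8,9]\times[1,2]$ |
| 3 | inside 1 | $[1,2]\times[5,6]$ |
| 4 | inside 1 | $[2,3]\times[4,5]$ |

*Hull reformulation.* In the nested relaxation, $q_0=q_2+q_3+q_4$, so $x$ is a convex combination of points in boxes 2, 3 and 4. Hence $x_1+2x_2\ge10$. The single-level relaxation admits

$$
y=(\tfrac12,\tfrac12,0,\tfrac12),\qquad u_1=\tfrac12(1,4),\qquad u_2=\tfrac12(8,1),\qquad u_3=0,\qquad u_4=\tfrac12(2,4),
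$$

with slack $s=\tfrac12(7,1,1)$. This gives $x=(4.5,\,2.5)$, for which $x_1+2x_2=9.5$.

*Big-M reformulation.* The point $x=(3,5)$, $y=(1,0,\tfrac12,\tfrac12)$, $w=0$ is feasible in the single-level relaxation. The constraint $h(x)=x_1-2\le0$ of disjunct 3 has $m_1=7$ and $m_2=1$. Inequality (6) therefore requires $x_1-2\le\tfrac12$, which this point violates.

## 5. Conclusions

The Hull containment theorem of Perez and Grossmann follows from the recursion (5) and the fact that the scaled variable bounds are preserved under addition. The argument needs no variable elimination, no separate treatment of the cardinality rules and no reduction to two levels. It also interprets the slack of a nested disjunction as the sum of the alternatives passed over on the way down to it. The Big-M theorem follows at every depth from a telescoping sum along the same chain.

## References

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6, 466–486.

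Furman, K. C., Sawaya, N. W., & Grossmann, I. E. (2020). A computationally useful algebraic representation of nonlinear disjunctive convex sets using the perspective function. *Computational Optimization and Applications*, 76, 589–614.

Grossmann, I. E., & Lee, S. (2003). Generalized convex disjunctive programming: Nonlinear convex hull relaxation. *Computational Optimization and Applications*, 26, 83–100.

Liberti, L. (2007). Compact linearization for binary quadratic problems. *4OR*, 5, 231–245.

Mallach, S. (2018). Compact linearization for binary quadratic problems comprising linear constraints. arXiv:1808.08806.

Marcucci, T., Umenberger, J., Parrilo, P. A., & Tedrake, R. (2021). Shortest paths in graphs of convex sets. arXiv:2101.11565.

Perez, H. D., & Grossmann, I. E. (2023). Extensions to generalized disjunctive programming: Hierarchical structures and first-order logic. arXiv:2303.04375.

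Raman, R., & Grossmann, I. E. (1994). Modelling and computational techniques for logic based integer programming. *Computers & Chemical Engineering*, 18, 563–578.

van den Heever, S. A., & Grossmann, I. E. (1999). Disjunctive multiperiod optimization methods for design and planning of chemical process systems. *Computers & Chemical Engineering*, 23, 1075–1095.

Vecchietti, A., & Grossmann, I. E. (2000). Modeling issues and implementation of language for disjunctive programming. *Computers & Chemical Engineering*, 24, 2143–2155.
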